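# Information-Directed Sampling Solves Bandit Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit phase retrieval, an action $a$ in the unit ball of $\mathbb R^d$ has mean reward $\langle a,\theta_\star\rangle^2$. We prove that unmodified information-directed sampling with the uniform prior has regret $\tilde O(d\sqrt n)$ once the horizon $n$ exceeds a fixed polynomial in $d$. This is minimax optimal up to logarithmic factors, and is a factor of $\sqrt d$ better than the guarantee given by a uniform bound on the information ratio. It answers a question of Lattimore and Hao. By contrast, Thompson sampling has regret $\Omega(d^{3/2}\sqrt n)$, and so does a policy that minimises the information ratio to within a constant factor in every round.

## 1 Introduction

Lattimore and Hao [2021] discovered that learning can accelerate in bandit phase retrieval. A direction that is weakly correlated with the parameter makes later measurements more informative. They built an algorithm around this effect and showed that the minimax regret is $\tilde\Theta(d\sqrt n)$. The usual analysis of information-directed sampling (IDS) cannot see the effect and gives only $\tilde O(d^{3/2}\sqrt n)$. They asked whether a general principle such as IDS can attain the optimal rate, and identified its behaviour before any substantial learning as the obstacle.

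We show that IDS finds the acceleration by itself, with no warm start, forced exploration or special measure of information. Its information ratio begins at order $d^2$, and its own actions drive the ratio down to $\tilde O(d)$.

**Problem setting.** Let $d,n\ge2$. The parameter $\theta_\star\in\mathbb R^d$ has known norm $r\in(0,1]$. In round $t$ the learner selects $A_t$ with $\|A_t\|\le1$ and receives $X_t=\langle A_t,\theta_\star\rangle^2+\eta_t$, where the $\eta_t$ are independent standard Gaussians. We draw $\theta_\star$ uniformly from the sphere of radius $r$ and study
$$\mathfrak R_n=\mathbb E\sum_{t=1}^n\left(r^2-\langle A_t,\theta_\star\rangle^2\right).$$

Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, let $\Delta_t(a)$ be the expected regret of action $a$, and $I_t(a)$ the mutual information between $\theta_\star$ and the reward of $a$. The latter is also the information about the optimal action. Functions of actions are extended linearly to distributions over actions. IDS [Russo and Van Roy, 2014] samples $A_t$ from
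$$\pi_t\in\operatorname*{arg\,min}_\pi\frac{\Delta_t(\pi)^2}{I_t(\pi)}.$$
The minimum is the information ratio $\Psi_t$.

Ties may be broken by any measurable rule. If the rule is applied in a uniformly random orthonormal basis, the regret is the same for every $\theta_\star$. Our bounds then hold for each fixed parameter.

**Contributions.** The first two theorems hold for a sufficiently large universal constant $c$.

**Theorem 1.** *For every $r\in(0,1]$ and $n\ge d^c$, IDS satisfies $\mathfrak R_n\le\log^c(2d)\,d\sqrt{n\log n}$.*

This matches the minimax lower bound $\Omega(d\sqrt n)$, which holds for large $d$ and $n$ [Lattimore and Hao, 2021, Theorem 2]. Weak signals are the hard case, and there we bound how long the information ratio stays large.

**Theorem 2.** *Let $r\le d^{-c}$. Under IDS, the expected number of rounds with $\Psi_t>d\log^c(2d)$ is at most $\log^c(2d)\log(n)\,d^2/r^4$.*

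Thompson sampling plays the normalisation of a posterior sample. It does not accelerate, and an approximate version of IDS need not accelerate either.

**Theorem 3.** *Let $d\ge8$ and $n\ge d^3$. There is an $r\in(0,1]$ for which Thompson sampling has $\mathfrak R_n\ge\mathrm{const}\,d^{3/2}\sqrt n$. The same bound holds for a policy whose information ratio is always at most $64$ times the minimum.*

**Notation.** We write $\mathrm{const}$ for positive universal constants, and $a\lesssim b$ for $a\le\mathrm{const}\,b$. A subscript $t$ on $\mathbb E$, $\mathbb P$, $\mathrm{Var}$ or $\mathrm{Cov}$ means conditioning on $\mathcal F_t$. The Frobenius norm is $\|\cdot\|_F$. The "first round" with some property is $n+1$ if there is none.

## 2 Related work

**Phase retrieval and ridge bandits.** The algorithms of Lattimore and Hao [2021], Huang et al. [2021] and Rajaraman et al. [2023] are explicitly designed to amplify a weak correlation. Rajaraman et al. also show that optimism with unfavourable tie-breaking, and methods based on regression oracles, can miss the optimal burn-in time. Blanchard et al. [2026] treat the adversarial problem without observation noise.

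**The information ratio.** Russo and Van Roy [2014, 2016] control regret through a uniform bound on the ratio and a bound on the total information. Later work changes the definition of the ratio or of the information [Lattimore and György, 2021; Kirschner et al., 2021]. Devraj et al. [2021] use a decreasing ratio to gain a logarithmic factor in finite-armed bandits. We know of no earlier bound for IDS in our problem that improves on $d^{3/2}\sqrt n$.

| Policy | Worst-case regret for large $n$ | Source |
|---|---|---|
| Best possible | $\tilde\Theta(d\sqrt n)$ | Lattimore and Hao |
| IDS, uniform ratio bound | $\tilde O(d^{3/2}\sqrt n)$ | Russo and Van Roy's analysis |
| IDS | $\tilde O(d\sqrt n)$ | Theorem 1 |
| Thompson sampling | $\Omega(d^{3/2}\sqrt n)$ | Theorem 3 |

**Techniques.** Following spectral functions of posterior moments is familiar from stochastic localisation [Eldan, 2013]. Lemma 7 uses the standard method of mixtures. Lemma 9 adapts the convexity argument behind Tanaka's formula for local time.

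## 3 The information ratio and the leading eigenvalue

Put $z=\sqrt d\,\theta_\star/r$, $h=r^2/d$ and $f_a=\langle a,z\rangle^2\in[0,d]$, so that $X_t=hf_{A_t}+\eta_t$. The matrix $\Sigma_t=\mathbb E_t[zz^\top]$ is a positive definite martingale with trace $d$. Its eigenvalues are $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$, and we abbreviate $\lambda_t=\lambda_{t,1}\ge1$. Define
$$m_t(a)=a^\top\Sigma_ta,\qquad V_t(a)=\mathrm{Var}_t(f_a),\qquad V_t^\star=\max_aV_t(a),$$
and let $V_t=V_t(A_t)$ and $v_t=V_t(\pi_t)$. Note that $\Delta_t(a)=h(d-m_t(a))$.

**Lemma 4.** *For every action $a$, with $V=V_t(a)$, and every $N\le d$:*

(a) $\max\{h^2V/4,\ h^2V/2-h^4V^2\}\le I_t(a)\le h^2V/2$.

(b) $V_t^\star\ge\lambda_t\lambda_{t,2}/2\ge\lambda_t(1-\lambda_t/d)/2$.

(c) $V_t^\star\ge(2-6/N)\lambda_{t,N}^2$.

The proof is in the appendix.

**Lemma 5.** *Under IDS:*

(a) $\Psi_t\le32d^2/\lambda_t$.

(b) $\mathbb P_t(\lambda_s\le\lambda_t/2\text{ for some }s\ge t)\le 8v_t/(8v_t+\lambda_t^2)$.

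(c) *For every action $b$, with equality $\pi_t$-almost everywhere,*
$$\frac{I_t(b)}{I_t(\pi_t)}-\frac{2\Delta_t(b)}{\Delta_t(\pi_t)}+1\le0.$$

*Proof.* Let $u$ be a leading unit eigenvector of $\Sigma_t$.

For (a), put $p=1-\lambda_t/d$. Play a maximiser of $V_t(\cdot)$ with probability $p$, and $u$ otherwise. The regret is at most $2hdp$. By Lemma 4, the information is at least $h^2p^2\lambda_t/8$.

For (b), the action $u$ minimises $\Delta_t$, so $I_t(\pi_t)\ge I_t(u)$ and $V_t(u)\le2v_t$. The martingale $(m_s(u))_{s\ge t}$ starts at $\lambda_t$, lies below $\lambda_s$, and has variance at most $V_t(u)$. Now use Cantelli's maximal inequality: a martingale with variance at most $\varsigma^2$ falls by $b$ with probability at most $\varsigma^2/(\varsigma^2+b^2)$.

The expression in (c) is the derivative of $\log(I_t/\Delta_t^2)$ at $\pi_t$ towards the point mass at $b$. It is nonpositive and integrates to zero under $\pi_t$. ∎

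**Outline.** By Lemma 5(a), we need to show that $\lambda_t$ climbs nearly to $d$ in about $h^{-2}$ rounds. There are two difficulties.

First, a huge number of actions are initially almost tied, and spreading measurements among them produces no acceleration. Lemma 9 shows that exact optimisation breaks this near-tie.

Second, $\lambda_t$ can be large only because the posterior has a rare, distant component. It will then usually fall back. Lemma 5(b) limits this when $v_t$ is small. The other false starts are paid for from an entropy budget.

**Conventions for Sections 4–6.** Assume $d\ge d_0$ and $r\le d^{-c_0}$ for sufficiently large universal constants $d_0,c_0$. Set
$$L=\log d,\qquad K=\lceil L^{24}\rceil,\qquad M=K^{27},\qquad T_t=h^2(t-1).$$
We write $\mathrm{polylog}$ for a quantity bounded by $L^{\mathrm{const}}$. A round is *light* if $v_t\le K\lambda_t$, and *heavy* otherwise. Our target is
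$$\tau_\star=\text{the first light round with }\lambda_t\ge d/M.$$

Let $H_t=\mathrm{Cov}_t(zz^\top,f_a)$, evaluated at $a=A_t$. Then $A_t^\top H_tA_t=V_t$, and Cauchy–Schwarz gives $\|H_t\|\le V_t^\star$. Whenever $\lambda_t\le d/M$,
$$V_t\ge(1-3/M)V_t^\star\ge\lambda_t/3,\qquad \|H_tA_t-V_t^\star A_t\|\le\sqrt{6/M}\,V_t^\star.\tag{1}$$
Indeed, Lemma 5(c) gives $I_t(A_t)\ge(1-2/(M-1))\max_bI_t(b)$, so the first claim follows from Lemma 4. Expanding the square proves the second. In particular, $v_t\ge\lambda_t/3\ge1/3$ in every round before $\tau_\star$, whether light or heavy.

Given $A_t=a$, put $\xi=X_t-hm_t(a)$. This variable is centred and differs from a standard Gaussian by at most $hd$. Expanding Bayes' formula gives, for bounded $g=g(z)$,
$$\mathbb E_{t+1}g=\mathbb E_tg+h\xi\,\mathrm{Cov}_t(g,f_a)+O\!\left(\|g\|_\infty h^2d^2e^{\mathrm{const}|\xi|}\right).\tag{2}$$
Suppose the second and third derivatives of $F$ are bounded by $d^{\mathrm{const}}$. Taylor's theorem and the martingale property then give
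$$\mathbb E_t[F(\Sigma_{t+1})-F(\Sigma_t)\mid A_t]=\frac{h^2}2\nabla^2F(\Sigma_t)[H_t,H_t]+O(h^3d^{\mathrm{const}}).\tag{3}$$
We call errors of order $h^3d^{\mathrm{const}}$ *negligible*. The constant $c_0$ is chosen so that each is at most $h^2d^{-10}$.

## 4 Entropy budgets

Let $D_t$ be the relative entropy of the posterior with respect to the prior, so that $\mathbb E_tD_{t+1}-D_t=I_t(\pi_t)$. Multiply $z$ by $\|g\|/\sqrt d$, where $g$ is an independent standard Gaussian vector. This preserves $D_t$ and $\Sigma_t$ and makes the prior Gaussian. Gaussians maximise entropy for given second moments, so
$$2D_t\ge-\log\det\Sigma_t=\sum_{i=1}^d(\lambda_{t,i}-1-\log\lambda_{t,i}).\tag{4}$$

Throughout, $\sigma\le\tau\le\tau_\star$ denote stopping times, and
$$\mathsf S[g]=\mathbb E_\sigma\sum_{t=\sigma}^{\tau-1}h^2g_t,\qquad Q=1+D_\sigma+\mathsf S[V].$$
Thus $\mathsf S[V]=\mathsf S[v]\ge\mathsf S[1]/3$ and $\mathbb E_\sigma D_\tau\le D_\sigma+\mathsf S[V]/2$.

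Let $\tilde\Sigma_t=\Sigma_t+d^{-2}\mathrm{Id}$ and $q_t=\|\tilde\Sigma_t^{-1/2}H_t\tilde\Sigma_t^{-1/2}\|_F^2$. For every $b\neq0$,
$$q_t\ge\frac{(b^\top H_tA_t)^2}{(b^\top\tilde\Sigma_tb)(A_t^\top\tilde\Sigma_tA_t)}.\tag{5}$$

**Lemma 6.** *The following hold.*

(a) $\mathbb E_\sigma\lambda_\tau\lesssim Q$.

(b) $\mathsf S[V^2/\lambda]\lesssim LQ$ *and* $\mathsf S[V\mathbf 1_{\rm heavy}]\lesssim LQ/K$.

(c) $\mathsf S[q]\le4D_\sigma+2\mathsf S[V]+3Q/d$.

*Proof.* Part (a) follows from (4).

For (b), apply (3) to $F=\operatorname{tr}(\tilde\Sigma\log\tilde\Sigma-\tilde\Sigma+\mathrm{Id})\ge0$. Its Hessian in direction $H_t$ is at least $\|H_t\|_F^2/\|\tilde\Sigma_t\|\ge V_t^2/(2\lambda_t)$. On $(0,2d]$ we have $u\log u-u+1\lesssim L(u-1-\log u)$, so (4) gives $F(\Sigma_\tau)\lesssim L(1+D_\tau)$. This proves the first claim. The second follows because $\mathbb E_tV_t^2/\lambda_t\ge Kv_t$ in heavy rounds.

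For (c), take $F=-\frac12\log\det\tilde\Sigma$. Its drift is $h^2q_t/4$ up to a negligible error. Moreover, $F(\Sigma_\tau)\le D_\tau$ and $F(\Sigma_\sigma)\ge-1/(2d)$. ∎

The exact factor $2$ in (c) will matter. We also need a bound along sample paths.

**Lemma 7.** *Let $\zeta$ be the first round with $D_t>8\lambda_tT_t+4L$. Then $\mathbb P(\zeta\le n)\le1/d$.*

*Proof.* For a matrix $S$, let $p_t(S)$ be the likelihood of the first $t-1$ rewards when action $a$ has mean $ha^\top Sa$. Let $\bar p_t$ be the prior average of $p_t(zz^\top)$. Since $\log p_t$ is concave, $D_t\le\log(p_t(\Sigma_t)/\bar p_t)$.

Let $G$ have independent $N(0,k)$ entries. Then $W_t=\mathbb E_G[p_t(\mathrm{Id}+G)]/\bar p_t$ is a nonnegative martingale with mean one. Shifting $G$ by $\Sigma_t-\mathrm{Id}$ and applying Jensen's inequality gives
$$\log W_t\ge\log\frac{p_t(\Sigma_t)}{\bar p_t}-\frac{kT_t}2-\frac{\|\Sigma_t-\mathrm{Id}\|_F^2}{2k}.$$
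By (4), $\|\Sigma_t-\mathrm{Id}\|_F^2\le4\lambda_tD_t$. Hence $D_t\le kT_t+2\log W_t$ whenever $k\ge4\lambda_t$.

By Ville's inequality, with probability at least $1-1/d$ we have $W_t\le d^2$ for all $t$ and all $k\in\{1,2,4,\dots\}$ up to $8d$. Choose $k\in[4\lambda_t,8\lambda_t)$. ∎

## 5 Two occupation bounds

The first bound limits the time spent on actions that overlap the leading eigenspace.

Fix $k\in[1,2d]$, an integer $N\le K$, and $\alpha\in[K^{-13},1]$ and $\rho\in[K^{-40},\alpha/4]$. Call a round *tame* if $\lambda_t\le\min(k,d/M)$ and $V_t^\star\le k^2$. Call it *productive* if it is tame and $m_t(A_t)\ge\lambda_{t,N+1}+\alpha k$.

**Lemma 8.** *The tame rounds in $[\sigma,\tau)$ can be covered by consecutive epochs, with stopping times as endpoints, such that:*

(a) *The expected number of epochs given $\mathcal F_\sigma$ is at most* $\mathrm{polylog}$.

(b) $|\lambda_{t,N}-\lambda_{t',N}|\le6\rho k$ *for tame rounds $t,t'$ in the same epoch.*

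(c) $\mathsf S[V^2\mathbf 1_{\rm productive}]\lesssim k^2\,\mathrm{polylog}+\rho\sqrt N\alpha^{-2}kQ$.

*Proof.* Start the first epoch at the first tame round. For an epoch starting at $s$, let $\Pi$ project onto $N$ leading eigenvectors of $\Sigma_s$. End the epoch at $\tau$, or at the first tame round $t$ for which
$$\frac12\left(\sum_{i\le N}\lambda_{t,i}^2-\|\Sigma_t\Pi\|_F^2\right)+\frac12\|(\Sigma_t-\Sigma_s)\Pi\|_F^2\ge\rho^2k^2.\tag{6}$$
In the latter case the next epoch starts at $t$. Both terms on the left are nonnegative.

**Step 1: Counting epochs.** Put $\beta=\rho^2k^2/8$ and $B=2N^2k^4/\beta$. For matrices $P$ of rank at most $N$ and norm at most $k$, define
$$g_t(P)=\mathbb E_t\big[\operatorname{clip}_{[-B,B]}(z^\top Pz)\big]-\tfrac12\|P\|_F^2,\qquad\Theta_t=\max_Pg_t(P)\in[0,B].$$
In a tame round, the singular value decomposition gives $\mathbb E_t(z^\top Pz)^2\le2N^2k^4$. Clipping therefore changes each expectation by at most $\beta$.

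Without clipping, $\Theta_t-g_t(\Sigma_s\Pi)$ would equal the left side of (6) in tame rounds, by the Eckart–Young theorem. So this nonnegative difference is at most $2\beta$ at $t=s$. It is at least $6\beta$ when the epoch ends through (6).

Since $g_t(\Sigma_s\Pi)$ is a martingale, the expected increase of $\Theta$ during the epoch is at least $6\beta p-2\beta$, where $p$ is the conditional probability of such an ending. Every epoch but the last ends this way. Summing shows that the expected number of epochs is $\lesssim B/\beta\lesssim N^2/\rho^4$.

**Step 2: Geometry within an epoch.** Let $t$ be a tame round of the epoch, so that (6) fails. The singular values of $\Sigma_t\Pi$ are dominated by those of $\Sigma_t$. The first term in (6) thus puts its $N$th singular value within $\sqrt2\rho k$ of $\lambda_{t,N}$. The second puts it within $\sqrt2\rho k$ of $\lambda_{s,N}$. This proves (b).

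For a unit vector $b$ with $\Pi b=0$, Ky Fan's inequality gives
$$\|\Sigma_tb\|^2\le\sum_{i\le N+1}\lambda_{t,i}^2-\|\Sigma_t\Pi\|_F^2\le\lambda_{t,N+1}^2+2\rho^2k^2.$$
Hence $m_t(A_t)\le k\|\Pi A_t\|+\lambda_{t,N+1}+2\rho k$. In a productive round this forces $\|\Pi A_t\|\ge\alpha/2$. By (1),
$$\|H_t\Pi\|_F\ge\|\Pi H_tA_t\|\ge\alpha V_t/4.$$

**Step 3: Summing the drift.** Within the epoch use the convex function
$$F(\Sigma)=\left(\rho^2k^2+\|(\Sigma-\Sigma_s)\Pi\|_F^2\right)^{1/2}.$$
Its drift is always nonnegative. In productive rounds, (3) and Step 2 bound the drift below by $\mathrm{const}\,h^2\alpha^2V_t^2/(\rho k)$.

The increase of $F$ over an epoch is at most $\sqrt Nk$, except that the last epoch may contribute $\sqrt N(k+\lambda_\tau)$. Part (a) and Lemma 6(a) now give (c). ∎

The second bound is the only place that needs the exact minimiser of the information ratio. The action IDS chooses makes the optimal value of its objective fluctuate, so that value cannot remain in a narrow window. Define
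$$\delta_t(\pi)=\max\left\{\frac12,\ 1-\frac{m_t(\pi)}d\right\},\qquad\mathcal J_t(\pi)=\frac{V_t(\pi)}{\delta_t(\pi)^2},\qquad J_t=\max_\pi\mathcal J_t(\pi),$$
and put $x=L^2$ and $w=L^{-17}$.

**Lemma 9.** *Suppose $\lambda_t<3x$ throughout $[\sigma,\tau)$, and let $y\in[0,2x^2]$ be $\mathcal F_\sigma$-measurable. Let $\mathcal W$ be the set of rounds with $J_t\in[y,y+w]$ and $V_t\ge\frac32m_t(A_t)^2$. Then*
$$\mathsf S[\mathbf 1_{\mathcal W}]\lesssim L^9\left(L^3+w\,\mathsf S[V^2]\right).$$

*Proof.* Rare values of $f_a$ can make $J_t$ as large as $d$. To avoid paying for this, we split $J_t$ by the size of those values. The maximum with $1/2$ in $\delta_{t+1}$ is active with probability $O(h^3d^{\mathrm{const}})$, so it causes only negligible errors below.

**Step 1: Truncation.** Let $p=\lceil\log_2d\rceil$. For $1\le j\le p$, define $\mathcal J_t^j$ and $J_t^j$ as above with $f_a$ replaced by $\min(f_a,2^j)$ in the variance. Set $J_t^0=0$. Then $J_t^j$ is increasing in $j$, with $J_t^p=J_t$ and $J_t^j\le2^{j+2}\lambda_t$.

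Fix $\pi$. By (2), the truncated variance has drift at least $-h^2(V_t^\star)^2$ up to a negligible error. Its coefficient of $h\xi$ is at most $dV_t^\star$ in absolute value. The factor $\delta_t(\pi)^{-2}$ has nonnegative drift up to a negligible error, by convexity, and its coefficient of $h\xi$ is $O(V_t^\star/d)$. Multiplying and using (1),
$$\mathbb E_t[\mathcal J_{t+1}^j(\pi)-\mathcal J_t^j(\pi)\mid A_t]\ge-Ch^2v_t^2\tag{7}$$
for a universal $C$.

Let $G_t^j=\max(J_t^j,y)$ and $B_t^j=\mathbb E_t[G_{t+1}^j-G_t^j]+Ch^2v_t^2$. By (7) and Jensen's inequality, $B_t^j\ge0$. If $\tau>\sigma$, then $\lambda_\tau\le3x+1+\sum_t\|\Sigma_{t+1}-\Sigma_t\|^3$, and each summand has negligible conditional mean. Telescoping gives
$$\mathbb E_\sigma\sum_tB_t^j\lesssim2^jx+\mathsf S[V^2].\tag{8}$$

**Step 2: A budget for fluctuations.** Let $Y_t^j=G_t^j-G_t^{j-1}\ge0$. Define a concave function by
$$\phi_j(0)=0,\qquad\phi_j'(s)=\int_{\min(s,2w)}^{2w}\frac{\mathrm du}{1+2^ju}.$$
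It satisfies $0\le\phi_j\le1$ and $0\le\phi_j'\lesssim\min(w,L2^{-j})$. Put
$$R_t^j=\phi_j(Y_t^j)+\phi_j'(Y_t^j)(Y_{t+1}^j-Y_t^j)-\phi_j(Y_{t+1}^j)\ge0.$$
We have $\mathbb E_t[Y_{t+1}^j-Y_t^j]=B_t^j-B_t^{j-1}\le B_t^j$. Telescoping $\phi_j$ and using (8),
$$\mathbb E_\sigma\sum_t\left(\sum_{j=1}^pR_t^j+\frac{B_t^p}d\right)\lesssim L\left(Lx+w\,\mathsf S[V^2]\right).\tag{9}$$

**Step 3: A round in the window.** Suppose $J_t\in[y,y+w]$, so that $V_t^\star\le3x^2$. Write $\bar f_a=f_a-m_t(a)$ and
$$\kappa(a)=\mathbb E_t\bar f_a^3,\qquad\bar\kappa^2=\int\kappa(a)^2\,\mathrm d\pi_t(a).$$
Lemma 4(a) and the definition of IDS give $\mathcal J_t(\pi_t)\ge J_t-O(h^2x^4)$.

Truncation at $2^{j-1}$ lowers the variance of $f_a$ by at most $2^{1-j}\mathbb E_tf_a^3$, and $\mathbb E_tf_a^3\le|\kappa(a)|+O(x^3)$. Since $Y_t^j\le J_t-J_t^{j-1}$, it follows that
$$Y_t^j\le w,\qquad1+2^jY_t^j\lesssim\bar\kappa+x^3.\tag{10}$$
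For $j=1$ the second bound follows from the first.

Condition on $A_t=a$. Let $\pi^s$ play $a$ with probability $s$ and sample from $\pi_t$ otherwise. By (2), the coefficient of $h\xi$ in $\mathcal J_{t+1}(\pi^s)$ is
$$g(s)=\frac{\int\mathbb E_t[\bar f_b^2\bar f_a]\,\mathrm d\pi^s(b)}{\delta_t(\pi^s)^2}+\frac{2V_t(\pi^s)\int\mathrm{Cov}_t(f_b,f_a)\,\mathrm d\pi^s(b)}{d\,\delta_t(\pi^s)^3}.$$
The first numerator is affine in $s$ and equals $\kappa(a)$ at $s=1$. Solving for it, and adding its value and derivative at zero, gives
$$|\kappa(a)|\lesssim|g(0)|+|g'(0)|+x^4/d.\tag{11}$$

We first charge $g(0)$ to the budget. If $|g(0)|\ge1/d$, then with constant probability $J_{t+1}-J_t\ge h|g(0)|/2$. On that event some $Y^j$ increases by at least $\epsilon=h|g(0)|/(2p)$. As $\epsilon\le\min(w,2^{-p})$, we obtain $R_t^j\ge\epsilon^2/(4+2^{j+1}Y_t^j)$. So in every case, by (10),
$$\frac{h^2g(0)^2}{L^2(\bar\kappa+x^3)}\lesssim\mathbb E_t\Big[\sum_jR_t^j\,\Big|\,A_t=a\Big]+\frac{h^2}d.\tag{12}$$

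Next we charge $g'(0)$. By Lemmas 4(a) and 5(c), the map $s\mapsto\mathcal J_t(\pi^s)$ has derivative $O(h^2x^4)$ at zero. The same lemmas give $|V_t(a)-v_t|\lesssim x^3/d$, so its second derivative is $O(x^4/d^2)$.

After observing $\xi$, choose $s=hd|g'(0)|$ if $\xi g'(0)>0$, and $s=0$ otherwise. Up to an error with negligible mean,
$$\mathcal J_{t+1}(\pi^s)-\mathcal J_{t+1}(\pi_t)\ge h\xi sg'(0)-O(s^2x^4/d^2).$$
The right side has mean at least $\mathrm{const}\,dh^2g'(0)^2$. Now use $J_{t+1}\ge\mathcal J_{t+1}(\pi^s)$ and (7), and average over $a$:
$$h^2\int g'(0)^2\,\mathrm d\pi_t(a)\lesssim\frac{B_t^p+h^2x^4}d.\tag{13}$$

**Step 4: Skewness.** Cauchy–Schwarz gives $\mathbb E_tf_a^3\ge(\mathbb E_tf_a^2)^2/m_t(a)$. If $u=V_t(a)/m_t(a)^2\ge3/2$, then
$$\kappa(a)\ge\left(1-\frac{3u+1}{(u+1)^2}\right)\mathbb E_tf_a^3\ge\frac{V_t(a)^{3/2}}9.$$
By (1), $\bar\kappa^2\ge\mathrm{const}\,\mathbb P_t(t\in\mathcal W)$. Combining this with (11)–(13),
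$$\frac{h^2\,\mathbb P_t(t\in\mathcal W)}{L^2x^3}\lesssim\frac{h^2\bar\kappa^2}{L^2(\bar\kappa+x^3)}\lesssim\mathbb E_t\sum_jR_t^j+\frac{B_t^p+h^2x^4}d.$$
Sum over the rounds in the window and apply (9). The remaining term satisfies $x^4\mathsf S[1]/d\le w\,\mathsf S[V^2]$. ∎

## 6 Growth of the leading eigenvalue

We first show that IDS escapes from small eigenvalues, starting from any posterior it can reach.

**Lemma 10.** *Let $\tau$ be the first light round $t\ge\sigma$ with $\lambda_t\ge K^{12}$. Then*
$$\mathbb E_\sigma[T_\tau-T_\sigma]\le\mathrm{polylog}+3KD_\sigma.$$

*Proof.* Note that $\tau\le\tau_\star$. It suffices to prove $\mathsf S[V]\le\mathrm{polylog}+KD_\sigma$.

**Step 1: Heavy and productive rounds.** Apply Lemma 8 with $k=K^{12}$, $N=K$, $\alpha=K^{-13}$ and $\rho=K^{-40}$. Every light round in $[\sigma,\tau)$ is tame. Let $\mathcal R$ be the set of light rounds that are not productive. By Lemmas 6(b) and 8(c),
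$$\mathsf S[V\mathbf 1_{\mathcal R^c}]\lesssim\mathrm{polylog}+LQ/K.\tag{14}$$

**Step 2: The remaining entropy budget.** Write $\nu_t=\lambda_{t,K}$. In tame rounds $\nu_t\ge1-K^{13}/d\ge1/2$. On $\mathcal R$, Lemma 4(c) and (1) give
$$V_t\ge(2-7/K)\nu_t^2,\qquad\text{while}\qquad A_t^\top\tilde\Sigma_tA_t\le(1+3/K)\nu_t.\tag{15}$$
Taking $b=A_t$ in (5) shows that $q_t\ge(2-20/K)V_t$ on $\mathcal R$. Therefore
$$e_t=q_t-(2-20/K)V_t\mathbf 1_{\mathcal R}$$
is nonnegative in every round. The leading terms in Lemma 6(c) now cancel, and (14) gives
$$\mathsf S[e]\lesssim\mathrm{polylog}+D_\sigma+LQ/K.\tag{16}$$

Partition $\mathcal R$ into three sets:

- $\mathcal R_1$ contains the rounds with $V_t\ge(2+L^{-22})\nu_t^2$.
- $\mathcal R_2$ contains the other rounds with $\lambda_t>x$.
- $\mathcal R_3$ contains the rest.

On $\mathcal R_1$, (5) and (15) give $e_t\ge L^{-22}V_t$. On $\mathcal R_2$ we have $\lambda_t\nu_t/2\le V_t^\star\le3\nu_t^2$, and so $V_t\ge\nu_t^2\ge x\lambda_t/36$. Using Lemma 6(b),
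$$\mathsf S[V\mathbf 1_{\mathcal R_1\cup\mathcal R_2}]\lesssim L^{22}\mathsf S[e]+Q/L.\tag{17}$$

**Step 3: Rounds with near-ties.** We cover $\mathcal R_3$ by disjoint *pieces*. A piece starts at the first uncovered light round $s$ with $\lambda_s\le x$. It ends when the current epoch ends or $\lambda_t\ge3x$.

For $t\in\mathcal R_3$, (1) and (15) imply $|J_t-2\nu_t^2|\lesssim x^2L^{-22}$ and $V_t\ge\frac32m_t(A_t)^2$. By Lemma 8(b), all such rounds in a piece lie in the window of Lemma 9 with $y=2\nu_s^2-w/2$.

Apply that lemma to each piece. We have $V_t\le3x^2$ on $\mathcal R_3$. By Lemma 6(b), the pieces together contribute $O(xLQ)$ to $\mathsf S[V^2]$. Thus
$$\mathsf S[V\mathbf 1_{\mathcal R_3}]\lesssim L^{16}\,\mathbb E_\sigma[\text{number of pieces}]+Q/L.\tag{18}$$

**Step 4: Counting pieces.** Lemma 8(a) handles pieces that end with their epoch. Any other piece ends at a time $s$ with $\lambda_s\ge3x$. From there, run until the first time $s'\ge s$ at which one of the following occurs:

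1. The time $\tau$ is reached.
2. The eigenvalue leaves $[2x,2\lambda_s]$.
3. The eigenvalue is in this interval and $v_{s'}\le4\lambda_{s'}^2$.

These runs are disjoint, since a new piece requires an eigenvalue at most $x$. The first outcome happens at most once.

After the third outcome, Lemma 5(b) gives probability at least $1/33$ that no further piece starts. That outcome therefore happens at most $33$ times in expectation.

The second outcome implies $\|\Sigma_{s'}-\Sigma_s\|_F\ge\lambda_s/3$. During the run, $e_t\ge q_t/3$. This is immediate outside $\mathcal R$, and on $\mathcal R$ the condition $v_t>4\lambda_t^2$ gives $q_t\ge3V_t$. Also $q_t\ge\|H_t\|_F^2/(9\lambda_s^2)$. Apply (3) to $\|\Sigma-\Sigma_s\|_F^2/\lambda_s^2$ and sum over runs. The expected number of second outcomes is $\lesssim\mathsf S[e]+Q/d$.

Combining these counts with (14) and (16)–(18),
$$\mathsf S[V]\lesssim\mathrm{polylog}+L^{22}D_\sigma+Q/L.$$
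Since $Q=1+D_\sigma+\mathsf S[V]$ is finite, rearranging completes the proof. ∎

Once the eigenvalue is moderately large, it either climbs to the target or falls back within a short time.

**Lemma 11.** *Let $\varrho$ be the first $t\ge\sigma$ with $\lambda_t\le K^4$ or $t\ge\min(\tau_\star,\zeta)$. Then*
$$\mathbb E_\sigma[T_\varrho^2]\lesssim(T_\sigma+\mathrm{polylog})^2.$$

*Proof.* **Step 1: Information needed to reach a level.** Start at any stopping time $s\in[\sigma,\varrho)$. Stop at $\varrho$ or at the first light round with $\lambda_t\ge k$. We claim that on this interval
$$\mathsf S[V]\lesssim k\,\mathrm{polylog}+LD_s/K.\tag{19}$$

Heavy rounds contribute $O(LQ/K)$. Group the light rounds by the power of two $k'$ for which $\lambda_t\in(k'/2,k']$. They are tame at scale $k'$ and have $V_t\ge k'/6$. Use Lemma 8 at each scale with $N=1$, $\alpha=K^{-2}$ and $\rho=K^{-5}$. The productive rounds contribute $k\,\mathrm{polylog}+O(LQ/K)$ in total.

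In any remaining round, Lemma 4(b) gives $\lambda_{t,2}\le4K$, and hence $m_t(A_t)\le3\lambda_t/K^2$. The leading eigenvector $u$ therefore satisfies $\langle A_t,u\rangle^2\le3/K^2$. For $b=A_t-\langle A_t,u\rangle u$, we have $b^\top H_tA_t\ge V_t/2$ and $b^\top\tilde\Sigma_tb\le5K$. By (5),
$$q_t\ge\frac{KV_t^2}{80\lambda_t}\ge\frac{KV_t}{240}.$$
By Lemma 6(c), these rounds contribute $O(Q/K)$. Rearranging proves (19).

**Step 2: Time spent at a level.** Fix $T\ge1$ and consider the rounds before $\varrho$ with $T_t\le2T$ and $\lambda_t\in[k/4,k/2)$. Cover them by successive intervals from Step 1, each starting at the first uncovered such round.

If an interval ends before $\varrho$, Lemma 5(b) bounds the probability of another by $8K/k\le1/2$. Each interval starts before $\zeta$, so $D_s\lesssim kT+L$. Every round being counted has $v_t\ge k/12$.

By (19), these rounds add at most $\mathrm{polylog}+O(LT/K)$ to the clock $T_t$ in expectation. Summing over dyadic $k$ gives $\mathrm{polylog}+O(L^2T/K)$. This is at most $T/16$ once $T$ exceeds a suitable polylogarithm.

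**Step 3: Tails.** Apply Step 2 from the first round with $T_t\ge T$. By Markov's inequality, the clock passes $2T$ before $\varrho$ with conditional probability at most $1/8$. With $T=T_\sigma+\mathrm{polylog}$, iteration gives $\mathbb P_\sigma(T_\varrho\ge2^jT)\le8^{-j}$. Summing this tail proves the lemma. ∎

## 7 Proof of Theorem 1 and Theorem 2

Write $\Delta_t=\Delta_t(\pi_t)$ and $I_t=I_t(\pi_t)$. Lemma 12 in the appendix gives $\mathbb E\sum_tI_t\lesssim d\log n$. We first show that, for $r\le d^{-c_0}$,
$$\mathbb E\sum_{t=1}^n\Delta_t^2\le\log^{\mathrm{const}}(2d)\,d^2\log n.\tag{20}$$
For $d<d_0$ this follows from Lemma 5(a), so assume $d\ge d_0$.

**Step 1: Reaching the target.** Let $\bar\tau=\min(\tau_\star,\zeta)$. Divide time into cycles, starting at $\sigma_1=1$. Cycle $i$ runs from $\sigma_i$ to the stopping time $\tau_i$ of Lemma 10, and from there to the stopping time $\varrho_i$ of Lemma 11. If $\varrho_i<\bar\tau$, another cycle starts at $\sigma_{i+1}=\varrho_i$.

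Let $\Gamma\ge L$ be a polylogarithm dominating those in the two lemmas. At the start of a cycle, $D_{\sigma_i}\le8K^4T_{\sigma_i}+4L$. Lemma 10 therefore gives
$$\mathbb E_{\sigma_i}[T_{\tau_i}+\Gamma]\lesssim K^5(T_{\sigma_i}+\Gamma).$$
By Lemma 5(b), the probability of another cycle given $\mathcal F_{\tau_i}$ is at most $8K^{-11}$.

Let $a_i=\mathbb E[(T_{\sigma_i}+\Gamma)\mathbf 1(\text{cycle }i\text{ starts})]$. Cauchy–Schwarz and Lemma 11 give
$$a_{i+1}\le\mathrm{const}\,K^{-11/2}K^5a_i\le a_i/2.$$
The last cycle ends no earlier than $\bar\tau$, so
$$\mathbb ET_{\bar\tau}\lesssim K^5\sum_ia_i\le\mathrm{polylog}.$$

**Step 2: Staying there.** Let $\bar\zeta$ be the minimum of $\zeta$ and the first $t\ge\tau_\star$ with $\lambda_t\le d/(2M)$. By Lemmas 5(b) and 7, the event $E=\{\bar\zeta\le n\}$ has probability at most $(1+8KM)/d$.

Before $\bar\tau$ use $\Delta_t\le hd$, and afterwards use Lemma 5(a):
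$$\mathbb E\sum_t\Delta_t^2\le d^2\,\mathbb ET_{\bar\tau}+64dM\,\mathbb E\sum_tI_t+32d^2\,\mathbb E\sum_{t\ge\bar\zeta}I_t.$$
The last expectation is at most $\mathbb E[D_{n+1}\mathbf 1_E]$, which is at most $\mathrm{polylog}\cdot\log n$ by Lemma 12. This proves (20).

**Step 3: Conclusion.** For $r\le d^{-c_0}$, Theorem 1 follows from (20) and Cauchy–Schwarz.

If $\Psi_t>64d$, then $\lambda_t<d/2$ and $\Delta_t\ge r^2/2$. So (20) also proves Theorem 2.

Finally, let $r>d^{-c_0}$. Rounds with $\lambda_t\ge d/2$ have $\Delta_t^2\le64dI_t$. The others have $\Delta_t\le2\Delta_t^2/r^2\le64d^2I_t/r^2$. Hence
$$\mathfrak R_n\lesssim d\sqrt{n\log n}+d^{3+2c_0}\log n.$$
The first term dominates when $n\ge d^c$. ∎

## 8 Lower bounds

We use the Bakry–Émery criterion [Bakry et al., 2014, Proposition 4.8.1]. If a probability density $e^U$ on a compact Riemannian manifold without boundary satisfies $\mathrm{Ric}-\mathrm{Hess}\,U\ge\kappa>0$, then $\mathrm{Var}(g)\le\mathbb E\|\nabla g\|^2/\kappa$ for smooth $g$.

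*Proof of Theorem 3.* Choose $h=\epsilon\sqrt{d/n}$ for a small universal $\epsilon$, so that $r^2=hd\le1$. Define
$$B_t=h\sum_{s<t}X_sA_sA_s^\top,\qquad Z_t=\max_{\|b\|=1}\sum_{s<t}\langle A_s,b\rangle^4.$$
Call round $t$ *calm* if $4\|B_t\|+2h^2dZ_t\le1/4$.

**Step 1: Calm posteriors.** Up to a constant, the log density of $z$ is
$$U(z)=z^\top B_tz-\frac{h^2}2\sum_{s<t}\langle A_s,z\rangle^4.$$
Its spherical Hessian in a unit tangent direction $u$ is
$$u^\top\nabla^2U(z)u-\frac{\langle z,\nabla U(z)\rangle}d\le4\|B_t\|+2h^2dZ_t.$$
The Ricci curvature is $(d-2)/d\ge3/4$, so the criterion applies with $\kappa=1/2$ in calm rounds. The posterior is symmetric, which gives $m_t(a)\le2$ and $V_t(a)\le16$ for all $a$. Thompson sampling therefore satisfies
$$\mathbb E_t\langle A_t,b\rangle^4\le20/d^2\qquad\text{for all unit }b.\tag{21}$$

The second policy samples uniformly from the unit sphere in calm rounds, and follows IDS otherwise. It also satisfies (21) in calm rounds. Its average variance there is
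$$\frac{2(d^2-\|\Sigma_t\|_F^2)}{d(d+2)}\ge1.$$
By Lemma 4(a), its information ratio is at most $4d^2$, whereas the minimum is at least $(d-2)^2/8\ge d^2/16$.

**Step 2: Calmness persists.** Let $\tau$ be the first round that is not calm. Fix a $1/4$-net of the unit sphere with at most $9^d$ points, and put $\xi_s=X_s-hm_s(A_s)$. Given $\mathcal F_s$ and $A_s$, this variable is centred and subgaussian with variance proxy $5/4$.

Use (21), exponential supermartingales and a union bound, with $\gamma=d^{3/2}/\sqrt n$. With probability at least $1-3\cdot9^de^{-3d}\ge1/2$, every net point satisfies
$$\sum_{s<\tau}\langle A_s,b\rangle^4\le\frac{40n}{d^2}+3d,\qquad\left|\sum_{s<\tau}\xi_s\langle A_s,b\rangle^2\right|\le\gamma Z_\tau+\frac{3d}\gamma.$$
The first sum is the fourth power of a seminorm in $b$, so $Z_\tau\lesssim n/d^2$. Consequently $h^2dZ_\tau\lesssim\epsilon^2$ and
$$\|B_\tau\|\lesssim h^2\sqrt{nZ_\tau}+h\sqrt{n/d}\lesssim\epsilon.$$

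For small $\epsilon$ these bounds make round $\tau$ calm, which forces $\tau=n+1$. A calm round has conditional regret at least $h(d-2)$. Therefore $\mathfrak R_n\ge nh(d-2)/2\ge\mathrm{const}\,d^{3/2}\sqrt n$. ∎

## 9 Discussion

**Approximate optimisation.** Under a uniform bound on the information ratio, losing a constant in the ratio costs a constant in the regret guarantee. Theorems 1 and 3 show that the actual regret can change by $\sqrt d$, up to logarithms. The small advantage of an action that has just looked promising is what starts the acceleration.

**Short horizons and logarithms.** The exponent $c$ in our proof is very large. The condition $n\ge d^c$ comes from treating posterior updates as nearly infinitesimal. We have not proved Theorem 1 for strong signals at shorter horizons, where the algorithm of Lattimore and Hao still applies.

**Computation.** Our results concern the exact posterior and the exact minimiser of the ratio. They do not give an efficient implementation.

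**Other link functions.** It is natural to ask whether IDS attains the optimal burn-in time in the ridge bandits of Rajaraman et al. [2023]. The cancellation in (16) is specific to the quadratic link and would need a replacement.

## Appendix: Technical lemmas

*Proof of Lemma 4.* For (a), let $P$ be the predictive law of the reward. Then
$$I_t(a)=h^2V/2-\mathrm{KL}\big(P,N(hm_t(a),1)\big).$$
Let $\bar f,\bar f'$ be independent posterior copies of $f_a-m_t(a)$. The relative entropy is at most the $\chi^2$-divergence, which is $\mathbb E_t\exp(h^2\bar f\bar f')-1$. This is at most $h^4V^2$, because $|h^2\bar f\bar f'|\le1$. Finally, $h^2V\le1/4$ since $hf_a\in[0,1]$.

For (b), let $z_1,z_2$ be the coordinates of $z$ along the two leading eigenvectors. The product $z_1z_2$ has mean zero and equals $(f_a-f_b)/2$ for two unit vectors $a,b$. So $\mathbb E_t[z_1^2z_2^2]\le V_t^\star$, and
$$\lambda_t\lambda_{t,2}=\mathbb E_t[z_1^2z_2^2]-\mathrm{Cov}_t(z_1^2,z_2^2)\le2V_t^\star.$$
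The trace constraint gives $\lambda_{t,2}\ge1-\lambda_t/d$.

For (c), draw $u$ uniformly from the unit sphere in the span of $N$ leading eigenvectors. The action $b=\lambda_{t,N}^{1/2}\Sigma_t^{-1/2}u$ has $\|b\|\le1$ and $m_t(b)=\lambda_{t,N}$. Let $y$ be the projection of $\Sigma_t^{-1/2}z$ onto that span, so that $\mathbb E_t\|y\|^2=N$. The average of $\mathbb E_tf_b^2$ over $u$ is
$$\frac{3\lambda_{t,N}^2\,\mathbb E_t\|y\|^4}{N(N+2)}\ge\frac{3N}{N+2}\lambda_{t,N}^2.$$
Subtract $\lambda_{t,N}^2$. ∎

**Lemma 12.** *For any policy and any $E\in\mathcal F_{n+1}$,*
$$\mathbb E[D_{n+1}\mathbf 1_E]\le\mathbb P(E)\,d\log(5n)+2.$$

*Proof.* The cap of parameters within distance $r/(2n)$ of $\theta_\star$ has prior mass at least $(5n)^{-d}$. On this cap, every mean reward differs from the true mean by at most $1/n$. Restricting the marginal likelihood to the cap bounds the log ratio of posterior to prior density at $\theta_\star$ by
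$$d\log(5n)+\frac1n\sum_{t=1}^n|\eta_t|+\frac12.$$
The conditional mean of this log ratio given $\mathcal F_{n+1}$ is $D_{n+1}$. Multiply by $\mathbf 1_E$ and take expectations. ∎
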